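# A Short Proof of the Characterization of Nonempty Compact Sets of Weakly Efficient Solutions in Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a proper extended vector-valued function on a closed convex subset of $R^n$, whose components are convex, lower semicontinuous, and have a common domain. Huang and Yang proved that its set of weakly efficient solutions is nonempty and compact if and only if each component has a nonempty compact set of minimizers, and if and only if each component is 0-coercive. We prove this theorem, and its version with convex inequality constraints, from the Weierstrass theorem and the definition of convexity alone. No recession cones or recession functions are used. The same argument shows that the condition on the sets of minimizers remains necessary when convexity of the components is weakened to quasiconvexity.

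*Key Words:* vector optimization; weakly efficient solution; convexity; coercivity; quasiconvexity.

## 1. INTRODUCTION

Convergence results for optimization methods often require the solution set to be nonempty and compact. For a proper, lower semicontinuous (l.s.c.), convex function on $R^n$, this requirement amounts to 0-coercivity [8]. Deng [3] treated the weakly efficient solutions of finite-valued convex vector problems. Huang and Yang [9, Theorems 2.1 and 3.1] then allowed extended values and inequality constraints. Later work covers cone constraints [10], more general ordering cones [5], and reflexive Banach spaces [4]. For continuous data, related criteria based on the solution mappings of scalarized problems appear in [7].

The difficult part of the theorem is to pass from the vector problem to a single component. The proof in [9] first shows that sections $\{x: f_i(x)\le f_i(z),\ i=1,\dots,l\}$ at arbitrary points $z$ of the domain are bounded, by means of a recession condition taken from [3]. It then invokes an existence theorem for efficient points [11] and the scalar characterization [8]. For inequality constraints, a second recession criterion is taken from [1].

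This paper gives a proof that invokes none of these four results and omits the step of bounding arbitrary sections. We surround the solution set by a sphere and make one extremal choice on that sphere. This produces a convex sublevel set that cannot cross the sphere, and is therefore compact. The resulting Lemma 2.1 serves for both theorems of [9].

Several ingredients are borrowed. Minimizing one component over the weakly efficient set, and then seeking a better weakly efficient point, is the strategy of [9, Lemma 2.2]. The easy implication is essentially [9, Lemma 2.4]. Scalarization by a maximum is classical (see, e.g., [12]), as is minimizing one objective under upper bounds on the others [6]. Lemma 2.2 is a textbook estimate. Trapping a convex set inside a sphere is a familiar device in the stability theory of quasiconvex programs; see [2] for that theory and [7] for its use in vector optimization.

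The contribution here is the choice of the point $s$ and the set $C$ in Lemma 2.1. We know of no earlier proof of the theorem along these lines. Our detailed comparison is with [9]; we have not examined the full proofs in [3–5, 10].

We work in the setting of [9]. The objective space is $R^l_\infty=R^l\cup\{+\infty\}$, where $+\infty$ stands for the vector all of whose components are $+\infty$. For $z^1,z^2\in R^l_\infty$, we write
$$z^1<z^2\iff z^1_i<z^2_i,\quad i=1,\dots,l.$$
Throughout, $X\subset R^n$ is nonempty, closed, and convex, and lower semicontinuity is understood relative to $X$.

Section 2 treats problems with a set constraint, and Section 3 adds inequality constraints. Section 4 applies the argument to quasiconvex objectives. We first fix the terminology.

**DEFINITION 1.1.** A function $f:X\to R^l_\infty$ is *proper* if $\operatorname{dom}(f)=\{x\in X:f(x)\in R^l\}$ is nonempty. Note that all components of $f$ have this same domain.

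**DEFINITION 1.2.** A point $x\in X$ is a *weakly efficient solution* of $f$ over $X$ if no $y\in X$ satisfies $f(y)<f(x)$. When $f$ is proper, every such $x$ lies in $\operatorname{dom}(f)$.

**DEFINITION 1.3.** A function $\varphi:X\to R\cup\{+\infty\}$ is *0-coercive* on $X$ if $\varphi(x)\to+\infty$ as $\|x\|\to+\infty$ in $X$. Equivalently, $\{x\in X:\varphi(x)\le c\}$ is bounded for every $c\in R$.

All minimizers chosen below exist by the Weierstrass theorem: *an l.s.c. function with values in $R\cup\{+\infty\}$ attains its infimum on every nonempty compact set.*

## 2. SOLUTION SETS OF CONVEX VECTOR PROBLEMS WITH A SET CONSTRAINT

Let $f=(f_1,\dots,f_l):X\to R^l_\infty$ be proper, with each $f_i$ l.s.c. and convex. We study the problem
$$\min\ f(x)\quad\text{s.t. } x\in X. \tag{VP}$$
Write $WE$ for its set of weakly efficient solutions, and $S_i$ for the set of minimizers of $f_i$ over $X$.

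**LEMMA 2.1.** *Let $WE$ be nonempty and compact, and let $k\in\{1,\dots,l\}$. Let $a$ minimize $f_k$ over $WE$, and take $r>0$ such that $\|x-a\|<r$ for all $x\in WE$. Then $f_k>f_k(a)$ on*
$$\Sigma=\{x\in X:\|x-a\|=r\}.$$

*Proof.* Subtracting a constant vector, we may assume that $f(a)=0$. Put $F=\max_i f_i$, an l.s.c. function. Since $a\in WE$, we have $F\ge 0=F(a)$ on $X$.

Suppose that the compact set $\{x\in\Sigma:f_k(x)\le0\}$ is nonempty, and let $s$ minimize $F$ over it. As $s\notin WE$, some $y\in X$ satisfies $f(y)<f(s)$. Hence
$$f_k(y)<0\qquad\text{and}\qquad 0\le F(y)<F(s).$$
The closed convex set
$$C=\{x\in X: f_k(x)\le 0,\ F(x)\le F(y)\}$$
thus contains $a$ and $y$, and it misses $\Sigma$ by the choice of $s$. A convex set that contains the center of a sphere and misses the sphere lies inside it. So $C$ is compact.

Let $w$ minimize $f_k$ over $C$. Any $x\in X$ with $f(x)<f(w)$ would belong to $C$ and have a smaller value of $f_k$. Therefore $w\in WE$. But $f_k(w)\le f_k(y)<0=f_k(a)$, contrary to the choice of $a$. ∎

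**LEMMA 2.2.** *Let $\varphi:X\to R\cup\{+\infty\}$ be l.s.c. and convex, and let $a\in X$ and $r>0$. If $\varphi(a)=0$ and $\varphi>0$ on $\Sigma=\{x\in X:\|x-a\|=r\}$, then $\varphi$ is 0-coercive on $X$.*

*Proof.* Since $\Sigma$ is compact (possibly empty), there is a real $\delta>0$ with $\varphi\ge\delta$ on $\Sigma$. For $x\in X$ with $\|x-a\|>r$, put $t=r/\|x-a\|$. Then $a+t(x-a)\in\Sigma$, so
$$\delta\le\varphi(a+t(x-a))\le t\varphi(x).$$
That is, $\varphi(x)\ge(\delta/r)\|x-a\|$. ∎

We can now prove [9, Theorem 2.1].

**THEOREM 2.1.** *Let $f:X\to R^l_\infty$ be proper, with l.s.c. convex components. The following statements are equivalent:*

(i) *$WE$ is nonempty and compact;*

(ii) *every $S_i$ is nonempty and compact;*

(iii) *every $f_i$ is 0-coercive on $X$.*

*Proof.* (i) ⇒ (iii). Given $k$, take $a$ and $r$ as in Lemma 2.1, and apply Lemma 2.2 to $f_k-f_k(a)$.

(iii) ⇒ (i). Fix $x_0\in\operatorname{dom}(f)$. The sets $L_i=\{x\in X:f_i(x)\le f_i(x_0)\}$ are nonempty and compact. A minimizer of $f_1$ over $L_1$ minimizes $f_1$ over $X$, and so belongs to $WE$. By Definition 1.2,
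$$WE=\bigcap_{y\in X}\ \bigcup_{i=1}^l\{x\in X:f_i(x)\le f_i(y)\}.$$
Thus $WE$ is a closed subset of $L_1\cup\dots\cup L_l$, and is compact.

(ii) ⇔ (iii). Apply the equivalence just proved, with $l=1$, to each $f_i$. ∎

*Remark 2.1.* The proof of [9, Lemma 2.2] treats $\operatorname{dom}(f)$ as a closed set. The hypotheses do not guarantee this: take $X=R$, with $f(x)=x+1/x$ for $x>0$ and $f(x)=+\infty$ otherwise. The proof above does not need the domain to be closed.

## 3. SOLUTION SETS OF CONVEX VECTOR PROBLEMS WITH INEQUALITY CONSTRAINTS

Let $f$ be as in Section 2, and let $g_1,\dots,g_m:X\to R\cup\{+\infty\}$ be proper, l.s.c., and convex. We turn to the problem
$$\min\ f(x)\quad\text{s.t. } x\in X,\quad g_j(x)\le0,\quad j=1,\dots,m. \tag{CVP}$$
Its feasible set $X_0$ is closed and convex. Write $WE_0$ for the set of weakly efficient solutions of $f$ over $X_0$, and put
$$h_i=\max\{f_i,g_1,\dots,g_m\},\qquad i=1,\dots,l.$$
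The same two lemmas give [9, Theorem 3.1].

**THEOREM 3.1.** *Consider (CVP) with l.s.c. convex data as above, and assume that $\operatorname{dom}(f)\cap X_0\ne\emptyset$. Then $WE_0$ is nonempty and compact if and only if every $h_i$ is 0-coercive on $X$.*

*Proof.* "Sufficiency." On $X_0$ we have $h_i\le\max\{f_i,0\}$, so every $f_i$ is 0-coercive on $X_0$. Apply Theorem 2.1 on $X_0$.

"Necessity." Fix $k$. Lemma 2.1, applied on $X_0$, gives $a\in X_0\cap\operatorname{dom}(f)$ and $r>0$ such that $f_k(x)>f_k(a)$ whenever $x\in X_0$ and $\|x-a\|=r$. Define on $X$ the l.s.c. convex function
$$\varphi=\max\{f_k-f_k(a),\,g_1,\dots,g_m\}.$$
Then $\varphi(a)=0$. If $x\in X$ and $\|x-a\|=r$, then either $x\in X_0$ and $f_k(x)>f_k(a)$, or some $g_j(x)>0$. In both cases $\varphi(x)>0$. By Lemma 2.2, $\varphi$ is 0-coercive on $X$. Since $h_k\ge\varphi-|f_k(a)|$, so is $h_k$. ∎

## 4. APPLICATION: QUASICONVEX OBJECTIVES

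A function is *quasiconvex* if all of its sublevel sets are convex. One implication of Theorem 2.1 extends to such functions. We keep the notation $WE$ and $S_i$.

**THEOREM 4.1.** *Let $f:X\to R^l_\infty$ be proper, with l.s.c. quasiconvex components. If $WE$ is nonempty and compact, then every $S_i$ is nonempty and compact.*

*Proof.* In Lemma 2.1, convexity of the components served only to make $C$ convex. Since $C$ is an intersection of sublevel sets of the $f_i$, the lemma holds under the present hypotheses.

Fix $k$ and take $a$ and $\Sigma$ as in that lemma. The closed convex set $\{x\in X:f_k(x)\le f_k(a)\}$ contains $a$ and misses $\Sigma$, so it is compact. The minimizers of $f_k$ over it form a nonempty compact set, and this set is $S_k$. ∎

*Remark 4.1.* The full equivalence fails for quasiconvex functions. Let $X=R$ and
$$f_1(x)=\min\{|x|,1\},\qquad f_2(x)=\min\{|x-2|,1\}.$$
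For $f=(f_1,f_2)$ we have $S_1=\{0\}$ and $S_2=\{2\}$. However, $WE=R$, because no point makes both components smaller than $1$.

For the single objective $f=f_1$ we have $WE=\{0\}$, although $f_1$ is not 0-coercive and the section $\{x:f_1(x)\le f_1(1)\}$ is all of $R$. Thus Lemma 2.1 holds even where the boundedness of sections, on which the proof in [9] rests, is false.

## 5. CONCLUSIONS

Both characterizations of Huang and Yang were proved under their original hypotheses, using one extremal choice on a sphere and one convexity inequality. For proper objectives with l.s.c. quasiconvex components on a closed convex subset of $R^n$, the same choice shows that a nonempty compact weakly efficient set forces every component to have a nonempty compact set of minimizers.
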